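# Deterministic Constant-Factor Approximations for Multistage Network Design with Independent Clients

Claude

*Autonomous unpublished manuscript*

**Abstract** Boosted Sampling gives approximation algorithms for stochastic network design over $k$ stages, but the algorithms are randomized and their guarantees deteriorate with $k$. We show that both drawbacks disappear when the clients evolve independently and the price of each stage is known in advance. Each client may be an arbitrary finite-state Markov decision process, with charges that are nondecreasing and concave in the cost of completing its connection. For the Steiner forest problem we give a deterministic approximation algorithm whose ratio is an absolute constant and whose running time is polynomial in $k$. It requires that either the prices do not decrease, or our actions do not influence the clients' transitions. For the rooted Steiner tree problem with nondecreasing prices, uncontrolled clients and linear charges, the ratio is 8 for every $k$. The main tool is a lower bound for covering problems with independent clients and nondecreasing prices: every adaptive policy costs at least as much as a one-stage fractional problem with independent random penalties. This answers, for independent clients, a question of van Zuylen (Algorithmica 60:110–151, 2011) on deterministic multistage algorithms.

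**Keywords** Approximation algorithms · Derandomization · Network design · Multistage stochastic optimization

## 1 Introduction

A network is usually built over many periods, while information about its users accumulates. Early construction is cheap but may be wasted, and late construction is well informed but expensive. For two periods, the Sample-Augment and Boosted Sampling algorithms [10, 12] resolve this tension within a constant factor: they build a network for a random sample of the users and extend it when the real users appear. Van Zuylen [19] derandomized many of these algorithms, including the one for the two-stage rooted Steiner tree problem with independent decisions. She left open whether her approach extends to other problems with independent decisions, and to more than two stages. The obstacle in the second case is that one needs a computable bound on the cost of all future stages.

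As an example, consider the rooted Steiner tree problem over $k$ stages, where an edge $e$ costs $\sigma_t c_e$ in stage $t$ and $\sigma_1\le\dots\le\sigma_k$. Each terminal has its own Markov chain, which we observe, and whose final state tells us whether the terminal must be connected. The input is small, but an optimal policy depends on the joint state of all chains, so the scenario tree is exponentially large. Boosted Sampling draws a new sample in every stage, and its guarantee is $2k$ [13].

Its first sample can also be far too small. Suppose the price doubles in every stage, and a terminal withdraws in every stage with probability $\frac12$. Waiting then costs as much in expectation as connecting the terminal at once. Boosted Sampling, however, samples this terminal in the first stage only if a critical branching process survives, which has probability $\Theta(1/k)$.

We will see that one shared purchase suffices if it is based on the right quantity. We solve the multistage problem of each client on its own, and summarize the solution by a concave *index function*. The indices yield a lower bound on the cost of every adaptive policy, and this bound loses nothing from one stage to the next.

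### 1.1 Related Work

Sample-Augment algorithms and their analysis by strict cost shares are due to Gupta, Kumar, Pál and Roughgarden [10]. Gupta, Pál, Ravi and Sinha [12] adapted them to two-stage problems. For the two-stage Steiner forest problem with independent decisions, Fleischer, Könemann, Leonardi and Schäfer [5] give a randomized 5-approximation algorithm. For the closely related multicommodity rent-or-buy problem, a deterministic constant-factor algorithm is due to Kumar, Gupta and Roughgarden [16]. Garg, Gupta, Leonardi and Sankowski [6] use sampling for the online Steiner tree problem with independent, identically distributed requests.

For $k$ stages, the guarantee is $O(k)$ for the Steiner tree problem [13, 14]. For the Steiner forest problem, Gupta and Kumar [9] obtain $O(1)^k$. These results allow correlated clients, and in that respect they are more general than ours. Swamy and Shmoys [18] solve multistage linear programs for fixed $k$. Byrka and Srinivasan [2] round such programs for covering integer programs with no loss in $k$. Gupta, Nagarajan and Vazirani [11] show that for several *robust* multistage problems it is enough to act in two stages, with a loss that depends on $k$ for the Steiner problems. They raise the possibility of similar results for stochastic problems with simple distributions.

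Replacing a decision process by a random surrogate value is an idea from the theory of bandits and costly information. See Whittle [20], Kleinberg, Waggoner and Weyl [15], Singla [17], and especially Chawla, Christou, Harlev and Scully [3], who define surrogates for general Markov decision processes in selection problems. We borrow this idea. In our setting the clients also share a network, and its price changes over time.

### 1.2 Our Results

A client in our model is a Markov decision process. It can impose deadlines, rent its missing edges for a stage, or be left unserved at a penalty. We can also pay to learn about it or to influence it. A client is *passive* if its transitions do not depend on our actions. Throughout, the clients are independent and the prices are known.

Our main result (Theorems 12 and 13) is a deterministic constant-factor approximation algorithm for the multistage Steiner forest problem. It applies if the prices are nondecreasing, and it applies to arbitrary prices if the clients are passive. The second case includes discounted objectives. The running time is polynomial in the size of the graph and of the individual processes, including $k$. To our knowledge, no guarantee independent of $k$ was known for this model, even with randomization and even for Steiner trees. Table 1 compares the guarantees. We have not tried to optimize the constant for Steiner forest, and it is very large.

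**Table 1** Guarantees for $k$ stages

| Problem | Previous (randomized, clients may be correlated) | This paper (deterministic, independent clients) |
|---|---|---|
| Rooted Steiner tree, nondecreasing prices | $2k$ [13] | 8 |
| Steiner forest, nondecreasing prices | $O(1)^k$ [9] | $O(1)$ |
| Steiner forest, nondecreasing prices, with penalties, renting and control | – | $O(1)$ |
| Steiner forest, arbitrary prices, passive clients with penalties and renting | – | $O(1)$ |

The proof has three parts.

The first is the lower bound (Theorem 4), which holds for every covering problem with nondecreasing prices. It compares the optimal policy with a planner who sees one random penalty per client and then solves a prize-collecting linear program.

The second part shows that this planner gains only a constant factor from seeing the penalties. Ordinary strictness does not seem to be enough here. The set of clients that the planner serves depends on all the penalties, so it is not an independent sample. We smooth the planner's choice until it is insensitive to any single client, and then apply a monotone form of strictness.

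The third part proves this form of strictness for the Steiner forest problem, together with a deterministic rounding procedure.

Section 2 contains the general framework. In Sect. 3.1 we illustrate the lower bound on the rooted Steiner tree problem, and in Sect. 3.2 we treat the Steiner forest problem. Section 4 extends the framework to arbitrary prices. Section 5 lists the cases that remain open.

## 2 General Framework

A *covering problem* consists of a set $E$ of elements with costs $c_e$, and clients $1,\dots,n$. Client $j$ has a family $\mathcal Q_j$ of nonempty subsets of $E$, and $F\subseteq E$ *serves* $j$ if it meets every $Q\in\mathcal Q_j$. By buying the elements of cost zero and scaling, we assume that $c_e\ge1$. For $F\subseteq E$, $b\in\mathbb R_+^E$ and a set $D$ of clients, define

$$
\begin{aligned}
a_j(F)&=\min\{c(A): F\cup A\text{ serves }j\},\\
a_j^*(b)&=\min\{c\cdot r: r\ge0,\ (b+r)(Q)\ge1\ \ \forall Q\in\mathcal Q_j\},\\
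lp(D)&=\min\{c\cdot y: y\ge0,\ y(Q)\ge1\ \ \forall j\in D,\ Q\in\mathcal Q_j\}.
\end{aligned}
$$

We assume that a set attaining $a_j(F)$ can be found, and the constraints above can be separated, in polynomial time.

In the *multistage problem* there are stages $1,\dots,k$ with known prices $\sigma_t>0$. Client $j$ has finite sets of states and actions, an initial state $x_j^0$, and transition probabilities for every stage, all given explicitly. Stage $t$ proceeds as follows.

1. We observe the states $x_1,\dots,x_n$, and buy a set $A$ at cost $\sigma_tc(A)$.
2. We choose an action $u_j$ for each client, and pay the *charge* $h_{j,t}(x_j,u_j,a_j(F))$. Here $F$ is the set of all elements bought so far.
3. Each client moves to a new state, independently of the others, with a distribution that depends on $(j,t,x_j,u_j)$.

As a function of its last argument $a\ge0$, each charge is nonnegative, continuous, nondecreasing and concave, and it can be evaluated in polynomial time. We let $OPT$ be the least expected cost of a policy.

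The charge $\mu a$ describes renting the missing elements for one stage. Since $a_j(F)$ is either 0 or at least 1, the charge $\mu\min\{a,1\}$ is a penalty for not being served. A hard deadline is expressed by the charge $\mu a$ with $\mu>2\max_t\sigma_t$. This can only lower $OPT$, and the policies below always serve such a client in time.

We first assume $\sigma_1\le\dots\le\sigma_k$. Consider client $j$ on its own, and suppose that it can be served by a single purchase of base cost $a$. Its optimal cost from stage $t$ in state $x$ is given by $V_{j,k+1}=0$ and

$$
\begin{aligned}
W_{j,t}(x,a)&=\min_u\big\{h_{j,t}(x,u,a)+\mathbb E[V_{j,t+1}(x',a)\mid x,u]\big\},\\
V_{j,t}(x,a)&=\min\{W_{j,t}(x,a),\ \sigma_ta+W_{j,t}(x,0)\}.
\end{aligned}\tag{1}
$$

Fix a power of two $\Lambda\ge c(E)$. Let $\mathcal V$ be the set of nonnegative, nondecreasing, concave, 1-Lipschitz functions on $[0,\Lambda]$. By induction, $V_{j,t}(x,\cdot)$ is nondecreasing and concave. It is also at most $V_{j,t}(x,0)+\sigma_ta$, so $V_{j,t}(x,\cdot)/\sigma_t\in\mathcal V$. The *index function* of client $j$ is

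$$v_j=V_{j,1}(x_j^0,\cdot)/\sigma_1 .$$

Our policy is given in Fig. 1.

> **Index-Augment**
>
> 1. (*Index Step*) Evaluate the index functions $v_j$ by (1).
> 2. (*Subproblem Step*) Find a set $F$ for which $c(F)+\sum_jv_j(a_j(F))$ is small, and buy it in stage 1.
> 3. (*Augmentation Step*) For each client $j$, fix a cheapest set $A_j$ such that $F\cup A_j$ serves $j$. Treat $j$ as prescribed by (1) with $a=c(A_j)$. When (1) prescribes the purchase, buy $A_j$ and continue with $a=0$.

**Fig. 1** The policy for nondecreasing prices

Purchases made for other clients can only lower the charges of client $j$. The expected cost of the policy is therefore at most

$$\sigma_1\Big(c(F)+\sum_jv_j(a_j(F))\Big).\tag{2}$$

**Theorem 1** *Suppose that a covering problem has constants $\alpha,\beta,\gamma\ge1$, and in every instance a set $F(D)\subseteq E$ for each set $D$ of clients, such that the following hold:*

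(i) *$c(F(D))\le\alpha\, lp(D)$ for every $D$.*

(ii) *$\sum_{j\in D}a_j(F(D_j))\le\beta\, lp(D)$ for every $D$ and all sets $D_j\supseteq D\setminus\{j\}$.*

(iii) *Given $b\ge0$, a deterministic polynomial-time algorithm finds $F$ with $c(F)\le\gamma\,c\cdot b$ and $a_j(F)\le\gamma\,a_j^*(b)$ for all $j$.*

*Then the multistage problem with nondecreasing prices has a deterministic $64\gamma(\alpha+\beta)$-approximation algorithm.*

The sets $F(D)$ are used only in the analysis. For $D_j=D\setminus\{j\}$, condition (ii) is the usual strictness of [10]. Allowing supersets plays the role that cross-monotonicity plays in [13].

### 2.1 A Lower Bound for Adaptive Policies

For $v\in\mathcal V$, let the *penalty* of $v$ be the random variable $\pi\in[0,\Lambda]$ for which $\mathbb P[\pi>a]$ is the right derivative of $v$ at $a$, for $0\le a<\Lambda$. Then

$$v(a)=v(0)+\mathbb E[\min\{a,\pi\}].\tag{3}$$

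For $F\subseteq E$ and $\pi\in[0,\Lambda]^n$, let $pc(F,\pi)$ be the value of the prize-collecting linear program

$$
\begin{aligned}
\min\quad& c\cdot y+\sum_j\pi_jz_j\\
\text{s.t.}\quad& y(Q)+z_j\ge1\quad\forall j,\ \forall Q\in\mathcal Q_j\text{ with }Q\cap F=\emptyset,\\
& y\ge0,\quad z\in[0,1]^n.
\end{aligned}
$$

For $v=(v_1,\dots,v_n)\in\mathcal V^n$, draw the penalties $\pi_j$ of the $v_j$ independently, and put

$$\Phi(F,v)=\sum_jv_j(0)+\mathbb E[pc(F,\pi)].$$

We begin by showing that $\Phi$ depends on each index function in a simple way.

**Lemma 2** *Fix $F$, a client $j$, and the functions $v_i$ for $i\ne j$. There are a number $B$ and a random variable $M\in[0,\Lambda]$ with $\mathbb E[M]\le a_j(F)$ such that $\Phi(F,v)=B+\mathbb E[v_j(M)]$ for every $v_j\in\mathcal V$.*

*Proof* Fix the other penalties, and let $g(\pi_j)=pc(F,\pi)$. This is a minimum of affine functions with slopes in $[0,1]$, so $g\in\mathcal V$. Let $M$ be the penalty of $g$, independent of $\pi_j$.

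Any solution can be given $z_j=0$ by adding a set of cost $a_j(F)$. Hence $\mathbb E[M]=g(\Lambda)-g(0)\le a_j(F)$. Applying (3) to $g$ and then to $v_j$ gives

$$v_j(0)+\mathbb E[g(\pi_j)]=v_j(0)+g(0)+\mathbb E[\min\{\pi_j,M\}]=g(0)+\mathbb E[v_j(M)].$$

Now average over the other penalties. □

**Lemma 3** *Let $h_1,\dots,h_n$ be nonnegative, continuous, nondecreasing and concave, and let $v,v',v^1,\dots,v^m\in\mathcal V^n$.*

(a) *$\Phi(F,v)\le c(A)+\Phi(F\cup A,v)$ for every $A\subseteq E$.*

(b) *If the $v_j$ are random, independent and take finitely many values, then $\mathbb E[\Phi(F,v)]=\Phi(F,\mathbb E[v])$.*

(c) *If $v_j\le h_j+v_j'$ for all $j$, then $\Phi(F,v)\le\sum_jh_j(a_j(F))+\Phi(F,v')$.*

(d) *If $\lambda_1,\dots,\lambda_m\ge1$ and $v_j\le h_j+\sum_i\lambda_iv_j^i$ for all $j$, then*

$$\Phi(F,v)\le\sum_jh_j(a_j(F))+\sum_i\lambda_i\Phi(F,v^i).$$

*Proof* For (a), add the incidence vector of $A$ to $y$. Part (b) holds because $\Phi$ is affine in each $v_j$ by Lemma 2. For (c), replace $v_j$ by $v_j'$ one client at a time. By Lemma 2 and Jensen's inequality, each replacement lowers $\Phi$ by at most $\mathbb E[h_j(M)]\le h_j(a_j(F))$. In particular, $\Phi$ is monotone in $v$.

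For (d), we first prove that if $w^i\in\mathcal V^n$, $\lambda_i\ge1$, and $w=\sum_i\lambda_iw^i$ also lies in $\mathcal V^n$, then

$$\Phi(F,w)\le\sum_i\lambda_i\Phi(F,w^i).\tag{4}$$

Derivatives add. So on $(0,\Lambda]$, the law of the penalty $\pi_j$ of $w_j$ is the sum over $i$ of $\lambda_i$ times the law of the penalty of $w_j^i$. We can therefore give each client with $\pi_j>0$ a random label $i$ that names one of these summands. We then *keep* the client with probability $1/\lambda_i$. All of this is done independently for different clients.

Let $\pi_j^i=\pi_j$ if $j$ has label $i$ and is kept, and $\pi_j^i=0$ otherwise. Then $\pi^i$ has the law of the penalty vector of $w^i$. Let $(y^i,z^i)$ be optimal for $pc(F,\pi^i)$. Condition on $\pi$ and on the labels, and set

$$y=\sum_i\lambda_i\mathbb E[y^i],\qquad z_j=\mathbb E[z_j^i\mid j\text{ is kept}]\quad\text{if $j$ has label }i.$$

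Set $z_j=1$ if $\pi_j=0$. If $j$ has label $i$, and $Q\in\mathcal Q_j$ is disjoint from $F$, then

$$y(Q)\ge\lambda_i\,\mathbb P[j\text{ is kept}]\;\mathbb E[1-z_j^i\mid j\text{ is kept}]=1-z_j.$$

Thus $(y,z)$ is feasible for $pc(F,\pi)$. Also $\pi_jz_j=\lambda_i\mathbb E[\pi_j^iz_j^i]$, so its cost is at most $\sum_i\lambda_i\mathbb E[pc(F,\pi^i)]$. Removing the conditioning and adding the constants $w_j(0)$ gives (4).

Now let $f_j=h_j+\sum_i\lambda_iv_j^i$, and let $w_j(a)=\min\{f_j(a),f_j(0)+a\}$. Then $w_j\in\mathcal V$, and $v_j\le w_j$ because $v_j$ is 1-Lipschitz.

Let $\bar a$ be the largest $a\in[0,\Lambda]$ with $f_j(a)\ge f_j(0)+a$. Replace each of $h_j,v_j^1,\dots,v_j^m$ by its chord on $[0,\bar a]$. If $\bar a=\Lambda$, also scale down the slopes so that the resulting weighted sum has slope 1. We obtain nonnegative, nondecreasing, concave functions $w_j^0\le h_j$ and $w_j^i\le v_j^i$ with

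$$w_j=w_j^0+\sum_{i\ge1}\lambda_iw_j^i .$$

They are 1-Lipschitz because $w_j$ is. By monotonicity and (4),

$$\Phi(F,v)\le\Phi(F,w)\le\Phi(F,w^0)+\sum_{i\ge1}\lambda_i\Phi(F,v^i).$$

Finally, (c) with $v'=0$ gives $\Phi(F,w^0)\le\sum_jh_j(a_j(F))$. □

**Theorem 4** *For every covering problem with nondecreasing prices, the index functions satisfy $OPT\ge\sigma_1\Phi(\emptyset,v)$.*

*Proof* Let $J_t(F,x)$ be the optimal expected cost of stages $t,\dots,k$, given that $F$ has been bought and the joint state is $x$. Write $V_t(x)$ for the vector of functions $V_{j,t}(x_j,\cdot)$. We show by backward induction that

$$J_t(F,x)\ge\sigma_t\Phi\big(F,V_t(x)/\sigma_t\big).$$

For $t=k+1$, with $\sigma_{k+1}=\sigma_k$, both sides are zero.

Let $A$ and $u_1,\dots,u_n$ be the optimal decisions at $(t,F,x)$. Given these decisions, the next states $x_j'$ are independent. Put

$$\bar v_j=\mathbb E[V_{j,t+1}(x_j',\cdot)]/\sigma_{t+1},\qquad h_j=h_{j,t}(x_j,u_j,\cdot)/\sigma_t,\qquad\lambda=\sigma_{t+1}/\sigma_t\ge1.$$

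By the induction hypothesis and Lemma 3(b),

$$J_t(F,x)/\sigma_t\ge c(A)+\sum_jh_j(a_j(F\cup A))+\lambda\Phi(F\cup A,\bar v).$$

By (1), $V_{j,t}(x_j,\cdot)/\sigma_t\le h_j+\lambda\bar v_j$. By Lemma 3(d) and then Lemma 3(a), the right-hand side above is at least $\Phi(F,V_t(x)/\sigma_t)$. □

### 2.2 The Subproblem Step

It remains to find a single set $F$ that competes with $\Phi$. Suppose that each penalty $\pi_j$ takes finitely many values. A *type* is a pair $\tau=(j,p)$ with $q_\tau=\mathbb P[\pi_j=p]>0$. Consider the linear program

$$
\text{(Static-LP)}\qquad
\begin{aligned}
\min\quad& c\cdot b+\sum_{\tau=(j,p)}q_\tau\,(c\cdot r^\tau+p\,z_\tau)\\
\text{s.t.}\quad&(b+r^\tau)(Q)+z_\tau\ge1\quad\forall\tau=(j,p),\ Q\in\mathcal Q_j,\\
&b,r^\tau,z_\tau\ge0.
\end{aligned}
$$

**Lemma 5** *Under conditions* (i) *and* (ii) *of Theorem* 1, *the value of Static-LP is at most $16(\alpha+\beta)\,\mathbb E[pc(\emptyset,\pi)]$.*

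*Proof* For each penalty vector $\pi$, fix an optimal solution $(y,z)$ of $pc(\emptyset,\pi)$. Let $X=\mathbb E[c\cdot y]$ and $Y=\mathbb E[\sum_j\pi_jz_j]$. Call a type $(j,p)$ *good* if $\mathbb E[z_j\mid\pi_j=p]\le\frac1{16}$. For every other type we set $z_\tau=1$ and $r^\tau=0$, at a total cost of at most $16Y$.

Now *reveal* each client independently with probability $\frac14$. Let $U$ be the set of types $(j,\pi_j)$ of the revealed clients, and let $U-i$ denote $U$ without the type of client $i$. Define

$$
\begin{aligned}
R(U)&=\{j\text{ revealed}:\ \mathbb E[z_j\mid U]\le\tfrac12\},\\
C(U)&=\{j\in R(U):\ j\in R(U-i)\text{ for every revealed }i\ne j\}.
\end{aligned}
$$

The vector $2\mathbb E[y\mid U]$ is feasible for $lp(R(U))$. Hence

$$\mathbb E[lp(C(U))]\le\mathbb E[lp(R(U))]\le2X.$$

By construction, $R(U-j)\supseteq C(U)\setminus\{j\}$ for every $j\in C(U)$. Condition (ii) therefore gives

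$$\mathbb E\Big[\sum_{j\in C(U)}a_j\big(F(R(U-j))\big)\Big]\le2\beta X.\tag{5}$$

We claim that every good type $\tau=(j,p)$ satisfies

$$\mathbb P[j\in C(U)\mid\tau\in U]\ge\tfrac12.\tag{6}$$

Condition on $\tau\in U$. Then $z_j$ is a function of the other penalties, with values in $[0,1]$ and mean at most $\frac1{16}$. Write its Efron–Stein decomposition [4] as $z_j=\sum_S\zeta_S$, where $S$ ranges over sets of other clients. The $\zeta_S$ are pairwise orthogonal, and the conditional expectation of $z_j$ given the penalties of a set $I$ is $f_I=\sum_{S\subseteq I}\zeta_S$.

Let $I$ be the set of other revealed clients. Since $\mathbb P[S\subseteq I]=4^{-|S|}$,

$$\mathbb E\Big[\sum_{i\in I}(f_I-f_{I\setminus\{i\}})^2\Big]=\sum_S|S|\,4^{-|S|}\,\mathbb E[\zeta_S^2]\le\tfrac14\mathbb E[z_j^2]\le\tfrac1{64}.$$

By Markov's inequality, with probability at least $\frac34$ all differences $|f_I-f_{I\setminus\{i\}}|$ are at most $\frac14$. Likewise, $f_I\le\frac14$ with probability at least $\frac34$. If both events occur, then $j\in C(U)$. This proves (6).

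We can now define the solution. Let $b$ be $\frac83$ times the expected incidence vector of $F(R(U))$. By (i), $c\cdot b\le\frac{16}3\alpha X$.

For a good type $\tau=(j,p)$, let $G_\tau$ be the event that $j$ is not revealed and $j\in C(U\cup\{\tau\})$. Given that $j$ is not revealed, $U\cup\{\tau\}$ has the law of $U$ conditioned on $\tau\in U$. So (6) gives $\mathbb P[G_\tau]\ge\frac38$.

Let $A_\tau$ be a cheapest set that completes $F(R(U))$ for $j$ if $G_\tau$ occurs, and let it be empty otherwise. Let $r^\tau$ be $\frac83$ times the expected incidence vector of $A_\tau$, and let $z_\tau=0$. Then $(b+r^\tau)(Q)\ge\frac83\mathbb P[G_\tau]\ge1$ for all $Q\in\mathcal Q_j$. Moreover,

$$c\cdot r^\tau=\tfrac83\cdot\tfrac34\cdot\mathbb E\big[\mathbf 1_{j\in C(U)}\,a_j(F(R(U-j)))\ \big|\ \tau\in U\big].$$

Since $q_\tau=4\,\mathbb P[\tau\in U]$, inequality (5) yields $\sum_\tau q_\tau\,c\cdot r^\tau\le16\beta X$. Adding the three contributions proves the lemma. □

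**Lemma 6** *Suppose that the conditions of Theorem* 1 *hold. Given the values of $v\in\mathcal V^n$ at $0,1,2,4,\dots,\Lambda$, we can find in deterministic polynomial time a set $F$ with*

$$c(F)+\sum_jv_j(a_j(F))\le64\gamma(\alpha+\beta)\,\Phi(\emptyset,v).$$

*Proof* Let $\tilde v_j\in\mathcal V$ interpolate the given values linearly. By concavity, $\tilde v_j\le v_j$ everywhere, and $v_j\le2\tilde v_j$ on $\{0\}\cup[1,\Lambda]$. The penalty of $\tilde v_j$ takes only the values $0,1,2,4,\dots,\Lambda$, so we can solve Static-LP for $\tilde v$ in polynomial time. Let $(b,r,z)$ be an optimal solution, with value $L$. Apply (iii) to $2b$ to obtain $F$.

Consider a type $\tau=(j,p)$. If $z_\tau\le\frac12$, then $a_j(F)\le\gamma a_j^*(2b)\le2\gamma\,c\cdot r^\tau$. Otherwise $p\le2pz_\tau$. In both cases,

$$\min\{a_j(F),p\}\le2\gamma(c\cdot r^\tau+pz_\tau).$$

By (3) and Lemma 5,

$$c(F)+\sum_j\tilde v_j(a_j(F))\le\sum_j\tilde v_j(0)+2\gamma L\le32\gamma(\alpha+\beta)\,\Phi(\emptyset,\tilde v).$$

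To finish, use $v_j(a_j(F))\le2\tilde v_j(a_j(F))$ and $\Phi(\emptyset,\tilde v)\le\Phi(\emptyset,v)$. □

*Proof of Theorem* 1. For each fixed $a$, the recursion (1) can be evaluated in polynomial time. Use Lemma 6 in the Subproblem Step, and combine (2) with Theorem 4. □

## 3 Applications to Network Design

In this section $E$ is the edge set of a connected undirected graph, and $\ell(\cdot,\cdot)$ denotes shortest-path distance. Client $j$ is a pair of vertices $s_j,s_j'$, and $\mathcal Q_j$ consists of the cuts that separate them.

### 3.1 Multistage Rooted Steiner Tree

The lower bound is easiest to use for passive clients with linear charges $\mu_{j,t}(x)\,a$. This case includes the example of the introduction. By (1), the index functions are then linear, say $v_j(a)=p_ja$ with $p_j\in[0,1]$. The penalty of client $j$ is $\Lambda$ with probability $p_j$, and 0 otherwise.

Let $\mathbb D$ contain each client $j$ independently with probability $p_j$. Theorem 4 holds for every sufficiently large $\Lambda$, and letting $\Lambda\to\infty$ gives

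$$OPT\ge\sigma_1\mathbb E[lp(\mathbb D)].\tag{7}$$

Meanwhile, (2) is the cost of a two-stage Sample-Augment solution with probabilities $p_j$. Hence every guarantee for Sample-Augment that is proved against $\mathbb E[lp(\mathbb D)]$ holds unchanged for any number of stages. We carry this out for the case in which all $s_j'$ equal a root $o$. The derandomization is that of van Zuylen [19, Theorem 8].

**Theorem 7** *The multistage rooted Steiner tree problem with nondecreasing prices, passive clients and linear charges has a randomized* 4-*approximation algorithm and a deterministic* 8-*approximation algorithm.*

*Proof* Let $T(D)$ be a minimum spanning tree, with respect to $\ell$, on $o$ and the terminals of $D$. Then $c(T(D))\le2\,lp(D)$ [7]. Let $d_j(D)$ be the distance from $s_j$ to the nearest of these vertices.

For $j\in D$, the edge of $T(D)$ from $s_j$ to its parent has length at least $d_j(D\setminus\{j\})$. By independence,

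$$\sum_jp_j\mathbb E[d_j(\mathbb D)]\le\mathbb E\Big[\sum_{j\in\mathbb D}d_j(\mathbb D\setminus\{j\})\Big]\le\mathbb E[c(T(\mathbb D))]\le2\,\mathbb E[lp(\mathbb D)].$$

So by (2) and (7), the choice $F=T(\mathbb D)$ gives a 4-approximation.

For the deterministic algorithm, minimize $c\cdot b+\sum_jp_j\,c\cdot r^j$ subject to $b,r^j\ge0$ and $(b+r^j)(Q)\ge1$ for all $j$ and $Q\in\mathcal Q_j$. One feasible solution takes $b$ to be the expected optimal solution of $lp(\mathbb D)$, and $r^j$ to be the expected incidence vector of a path attaining $d_j(\mathbb D)$. The optimum is therefore at most $3\,\mathbb E[lp(\mathbb D)]$.

For an optimal $(b,r)$, the vector $b+\sum_{j\in D}r^j$ is feasible for $lp(D)$. Hence

$$2c\cdot\Big(b+\sum_{j\in D}r^j\Big)+\sum_jp_jd_j(D)$$

is an upper bound on $c(T(D))+\sum_jp_ja_j(T(D))$. Its expectation is at most $8\,\mathbb E[lp(\mathbb D)]$. Its conditional expectations can be computed by sorting the terminals by their distance from each $s_j$. The method of conditional expectations now finds a suitable set $D$. □

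### 3.2 Multistage Steiner Forest

We verify the conditions of Theorem 1. Regard each edge $e$ as a segment of length $c_e$, so that balls $B(s,\rho)$ are closed subsets of the resulting metric space. For $y\in\mathbb R_+^E$ and a region $N$, let

$$y[N]=\sum_ey_e\cdot\operatorname{length}(N\cap e).$$

A *level* is a power of two that is at least $\frac1{64}$. A *piece* of level $\rho$ is a single point, or a connected union of finitely many segments, of total length at most $9\rho$. A family of pieces *covers* the pair $(s,\rho)$ if some piece of level at least $\rho$ comes within distance $8\rho$ of $s$.

Our first lemma turns pieces into a network. Its charging argument is the width argument of Gupta and Kumar [9].

**Lemma 8** *Given pieces whose levels sum to $Z$, we can find $F\subseteq E$ with $c(F)\le66Z$ and the following property. Let $r$ be a level, and suppose that $(s_j,\rho)$ and $(s_j',\rho)$ are covered for every level $\rho$ with $r\le\rho\le\ell(s_j,s_j')$. Then $a_j(F)\le32r$.*

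*Proof* Put each piece in a group of its own. Suppose that two pieces in different groups are at distance at most 24 times the smaller of their levels. Then join them by a shortest path and merge their groups. Repeat this as long as possible.

Consider the sum, over all groups, of the largest level in the group. Each merge lowers it by at least the smaller of the two levels. So the paths have total length at most $24Z$, and the union $N$ of the pieces and paths has length at most $33Z$. Let $F$ consist of the edges that have at least half of their length in $N$. Then $c(F)\le66Z$.

If $r>\ell(s_j,s_j')$, the claim about $j$ is trivial. Otherwise, pieces that cover $(s_j,\rho)$ and $(s_j,2\rho)$ are within distance $24\rho$ of each other, so they lie in the same group. The same holds for $s_j'$. For the largest level $\rho\le\ell(s_j,s_j')$, pieces that cover $(s_j,\rho)$ and $(s_j',\rho)$ are within distance $18\rho$, so they also lie in the same group.

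Hence the pieces that cover $(s_j,r)$ and $(s_j',r)$ are connected in $N$. So some $s_j$–$s_j'$ path has length at most $16r$ outside $N$. Its edges outside $F$ cost at most $32r$. □

Note that for $r=\frac1{64}$ the conclusion means that $a_j(F)=0$.

A *chain* for $(s,\rho)$ is a family of pairwise disjoint balls, together with a walk from $s$ through their centers, such that

- each radius is at most $\rho$;
- the radii sum to between $\frac1{12}\rho$ and $\frac{13}{12}\rho$;
- the walk has length at most $7\rho$.

**Lemma 9** *Let $\mathcal A$ be a finite family of balls of radius at most $\rho$. Let $P$ be a simple path from $s$ that ends at its first point at distance $\rho$ from $s$. In polynomial time we can either find a chain for $(s,\rho)$ with balls from $\mathcal A$, or conclude that $P$ has length at least $\rho/2$ outside $\bigcup\mathcal A$.*

*Proof* Scan $\mathcal A$ by decreasing radius, and keep each ball that is disjoint from those kept before. For a kept ball $B$, let $3B$ be the concentric ball of three times the radius. These enlarged balls contain $\bigcup\mathcal A$.

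We move along $P$ from $s$. Suppose that the current point lies in $3B$ for a kept ball $B$ that has not been used. Then we *use* $B$: we go to its center, and from there to the last point of $P$ in $3B$. This costs at most six times the radius of $B$. Otherwise we *follow* $P$ until we meet such a ball. Apart from their endpoints, the followed parts of $P$ lie outside $\bigcup\mathcal A$.

Stop as soon as the followed length reaches $\rho/2$, or the used radii sum to at least $\rho/12$. One of these must happen, because a walk to the end of $P$ has length at least $\rho$. In the first case we have the second conclusion. In the second case the used radii sum to at most $\frac{13}{12}\rho$, and the walk has length at most $\frac12\rho+\frac{13}2\rho=7\rho$. So the used balls form a chain. □

We will apply Lemma 9 in the following form. Suppose that $y$ supports a unit flow from $s$ to a vertex at distance at least $\rho$. Decompose the flow into simple paths, and cut each path at distance $\rho$ from $s$. If none of these paths yields a chain, then

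$$y\big[B(s,\rho)\setminus\textstyle\bigcup\mathcal A\big]\ge\rho/2.\tag{8}$$

The next lemma implies a deterministic constant-factor algorithm for multicommodity rent-or-buy, which is known from [16]. We include a proof because we need the guarantee relative to the linear program.

**Lemma 10** *The Steiner forest problem satisfies condition* (iii) *with $\gamma=3432$.*

*Proof* For each client $j$, compute $r^j$ attaining $a_j^*(b)$. Then $b+r^j$ supports a unit flow between $s_j$ and $s_j'$. Consider all triples $(j,s,\rho)$ in which $s\in\{s_j,s_j'\}$ and $\rho$ is a level with

$$4a_j^*(b)\le\rho\le\ell(s_j,s_j').$$

Process them by increasing $\rho$, starting from $\mathcal A=\emptyset$. If some path of the flow yields a chain for $(s,\rho)$ in $\mathcal A$, record that chain. Otherwise add $B(s,\rho)$ to $\mathcal A$.

Suppose that a ball is added, and let $N$ be its part outside the earlier balls. By (8), $b[N]\ge\rho/2-c\cdot r^j\ge\rho/4$. These regions are disjoint, so the radii in $\mathcal A$ sum to at most $4\,c\cdot b$.

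For each ball $B(s,\rho)\in\mathcal A$, make the point $s$ a piece of level $\rho$. Then scan the recorded chains by decreasing $\rho$. Keep a chain if it shares no ball with a chain kept before, and make its walk a piece of level $\rho$. The levels of the kept chains sum to at most $12\cdot4\,c\cdot b$. So $Z\le52\,c\cdot b$.

A chain for $(s,\rho)$ that is not kept shares a ball with a kept chain of level at least $\rho$. The center of that ball is within distance $7\rho$ of $s$. Thus $(s,\rho)$ is covered for every triple.

Apply Lemma 8, which gives $c(F)\le3432\,c\cdot b$. For client $j$, let $r$ be the smallest level that is at least $4a_j^*(b)$. If $r=\frac1{64}$, then $a_j(F)=0$. Otherwise $r<8a_j^*(b)$, and $a_j(F)\le256\,a_j^*(b)$. □

**Lemma 11** *The Steiner forest problem satisfies conditions* (i) *and* (ii) *with $\alpha=1584$ and $\beta=128$.*

*Proof* For a set $D$ of clients, a *$D$-ball* is a ball whose center is an endpoint of some $i\in D$, and whose radius is a level that is at most $\ell(s_i,s_i')$. A *$D$-chain* is a chain of $D$-balls.

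We first define $F(D)$. Let $H$ be a forest that serves $D$ and has $c(H)\le2\,lp(D)$ [8]. For every vertex $s$ and level $\rho$ such that $(s,\rho)$ has a $D$-chain, fix one such chain. For each of its balls, take a path in $H$ that starts at the center and whose length equals the radius. Such a path exists because $H$ connects the center to its mate.

These paths are disjoint, and we call their union the *core* of $(s,\rho)$. The core has length at least $\rho/12$, and it lies within distance $8\rho$ of $s$. Together with the walk of the chain, it forms a piece of level $\rho$.

Scan these pieces by decreasing level, and keep a piece if its core is disjoint from the cores kept before. Then $Z\le12\,c(H)$, and every pair $(s,\rho)$ that has a $D$-chain is covered by a kept piece. Let $F(D)$ be the set given by Lemma 8. Its cost is at most $66\cdot24\,lp(D)$, which proves (i).

For (ii), let $D_j\supseteq D\setminus\{j\}$ for all $j\in D$. We may ignore the clients with $a_j(F(D_j))=0$. For each remaining $j$, Lemma 8 shows that there are an endpoint $o_j\in\{s_j,s_j'\}$ and a level $\rho_j\le\ell(s_j,s_j')$ such that $(o_j,\rho_j)$ has no $D_j$-chain. Choose $\rho_j$ as large as possible. Lemma 8 with $r=2\rho_j$ then gives

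$$a_j(F(D_j))\le64\rho_j.$$

Order these clients by increasing $\rho_j$, and let $\mathcal A_j$ consist of the balls $B(o_i,\rho_i)$ of the clients $i$ before $j$. Each such $i$ belongs to $D_j$, so these are $D_j$-balls. Hence $\mathcal A_j$ contains no chain for $(o_j,\rho_j)$.

Let $y$ be optimal for $lp(D)$. By (8), the region $B(o_j,\rho_j)\setminus\bigcup\mathcal A_j$ has $y$-measure at least $\rho_j/2$. These regions are disjoint, so $\sum_j\rho_j\le2\,lp(D)$. This proves (ii). □

Theorem 1 and Lemmas 10 and 11 give the following result.

**Theorem 12** *The multistage Steiner forest problem with independent clients and nondecreasing prices has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant.*

## 4 Arbitrary Prices

If prices can fall, one shared purchase in the first stage is no longer enough. We show that for passive clients it suffices to make a shared purchase whenever the rounded price reaches a new minimum. Actions now affect only the current charge. We therefore write $h_{j,t}(x,a)$ for the least charge over all actions, which is again concave in $a$.

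**Theorem 13** *Under the conditions of Theorem* 1, *the multistage problem with passive clients and arbitrary known prices has a deterministic $256\gamma(\alpha+\beta)$-approximation algorithm. In particular, the ratio for the Steiner forest problem is an absolute constant.*

*Proof* Round each price up to a power of two, denoted $\hat\sigma_t$. Let $\nu(t)$ be the first stage after $t$ whose rounded price is smaller than $\hat\sigma_t$, or $k+1$ if there is no such stage. In the *expiring instance*, an element bought in stage $t$ costs $\hat\sigma_tc_e$, and it is available only in the *block* of stages $[t,\nu(t))$.

A policy for the expiring instance can be run in the original instance at no greater cost. Conversely, we can run a policy for the original instance in the expiring instance, by buying each element again whenever it expires. The price at least halves each time, so an element first bought in stage $t$ costs at most $2\hat\sigma_tc_e\le4\sigma_tc_e$ in total. The optimum of the expiring instance is therefore at most $4\,OPT$. From now on we work with that instance.

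The stages after $t$ in the block of $t$ split into the blocks of its *children* $t_1=t+1$, $t_2=\nu(t_1)$, $t_3=\nu(t_2)$, and so on. Every child has $\hat\sigma_{t_i}\ge\hat\sigma_t$. Purchases made within the block of a child expire by the end of that block, and they do not affect the states.

Let $J_t(F,x)$ be the optimal cost of the block of $t$, when $F$ is available throughout the block and the joint state in stage $t$ is $x$. Writing $X_{t_i}$ for the joint state in stage $t_i$, we have

$$J_t(F,x)=\min_A\Big\{\hat\sigma_tc(A)+\sum_jh_{j,t}(x_j,a_j(F\cup A))+\sum_i\mathbb E[J_{t_i}(F\cup A,X_{t_i})\mid x]\Big\}.$$

For a single client, we replace (1) by

$$
\begin{aligned}
W_{j,t}(x,a)&=h_{j,t}(x,a)+\sum_i\mathbb E[V_{j,t_i}(X_{j,t_i},a)\mid x],\\
V_{j,t}(x,a)&=\min\{W_{j,t}(x,a),\ \hat\sigma_ta+W_{j,t}(x,0)\}.
\end{aligned}\tag{9}
$$

As before, $V_{j,t}(x,\cdot)/\hat\sigma_t\in\mathcal V$. We claim that

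$$J_t(F,x)\ge\hat\sigma_t\Phi\big(F,V_t(x)/\hat\sigma_t\big),\tag{10}$$

and we prove this by backward induction on $t$. Let $A$ attain the minimum in the recursion for $J_t$. Put

$$\bar v_j^i=\mathbb E[V_{j,t_i}(X_{j,t_i},\cdot)\mid x]/\hat\sigma_{t_i},\qquad h_j=h_{j,t}(x_j,\cdot)/\hat\sigma_t,\qquad\lambda_i=\hat\sigma_{t_i}/\hat\sigma_t\ge1.$$

The coordinates of $X_{t_i}$ are independent. So the induction hypothesis and Lemma 3(b) give

$$J_t(F,x)/\hat\sigma_t\ge c(A)+\sum_jh_j(a_j(F\cup A))+\sum_i\lambda_i\Phi(F\cup A,\bar v^i).$$

By (9), $V_{j,t}(x_j,\cdot)/\hat\sigma_t\le h_j+\sum_i\lambda_i\bar v_j^i$. Now (10) follows from Lemma 3(d) and Lemma 3(a).

The whole horizon splits into the blocks of the stages $1,\nu(1),\nu(\nu(1)),\dots$. For each such stage $t$, let

$$v_j^t=\mathbb E[V_{j,t}(X_{j,t},\cdot)]/\hat\sigma_t,$$

where the expectation is taken from the initial state. By (10) and Lemma 3(b), the optimum of the expiring instance is at least $\sum_t\hat\sigma_t\Phi(\emptyset,v^t)$, summed over these stages.

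Our policy applies Lemma 6 to $v^t$, and buys the resulting set $F^t$ in stage $t$. Within the block of $t$, it treats each client as prescribed by (9), with $a=a_j(F^t)$. The expected cost of the block is at most

$$\hat\sigma_t\Big(c(F^t)+\sum_jv_j^t(a_j(F^t))\Big)\le64\gamma(\alpha+\beta)\,\hat\sigma_t\Phi(\emptyset,v^t).$$

Summing over the blocks completes the proof. □

*Remark 14* Independence is used only to bound the optimum from below. The upper bounds on the cost of our policies depend only on the law of each client's own process. Suppose that passive clients are coupled in the worst way consistent with these laws, as in the distributionally robust model of [1]. The independent coupling is one of the possibilities, so the same guarantees hold for that objective.

## 5 Conclusion

For independent clients and known, nondecreasing prices, the number of stages has no effect on the approximation guarantee. Each client's process can be compressed into an index function, and the indices bound the cost of all future stages. This gives deterministic constant-factor algorithms for the multistage Steiner tree and Steiner forest problems. For passive clients, the constant guarantee extends to arbitrary known prices.

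Our results do not cover correlated clients or random prices. In both cases, information that concerns many clients at once can make it worthwhile to postpone shared purchases, and Lemma 3(b) no longer applies in the way we use it. We also do not know how to treat controlled clients when prices fall. An action can then move a client's demand from one block to another, so its value no longer depends on a single number $a$.

Finally, the constant in Theorem 12 can surely be reduced a great deal. It would also be interesting to know which other covering problems satisfy condition (ii) of Theorem 1, since the lower bound of Theorem 4 already holds for all of them.
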